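# Limits to fixing the mean distribution of a Pitman–Yor process, sharp for discount at most one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inversion formulae recover the base measure of a Pitman–Yor process from the law of its mean, provided that a base measure exists. We study existence. For discount $0<\sigma\le1/2$ and any concentration $\theta>-\sigma$, we prove that $\mathrm{beta}(a,b)$ is a mean distribution if and only if $\min(a,b)\ge\sigma+\theta$. This criterion fails for every $\sigma>1/2$. For $0<\sigma\le1/2$ we also obtain exact criteria for the gamma, beta prime and inverse gamma laws, and we show that a normal law can be prescribed at every concentration. The proofs rest on determining exactly when a Wright–Fisher semigroup preserves the class of mean distributions on $[0,1]$. We then give an obstruction for arbitrary targets. For $0\le\sigma<1$ and $\theta>0$, every mean distribution is within $96/\theta$, in total variation, of an extended generalized gamma convolution. The order $1/\theta$ is optimal when $\sigma\le1/2$.

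*MSC2020 subject classifications:* 60G57, 60E07, 60E10, 62F15.

*Keywords and phrases:* Pitman–Yor process, random mean, inverse problem, Wright–Fisher diffusion, Thorin class.

## 1. Introduction

Let $0\le\sigma<1$ and $\theta>-\sigma$. The Pitman–Yor process with base measure $P$ on $\mathbb R$ is
$$\tilde P=\sum_{i\ge1}\omega_i\delta_{Z_i},\qquad \omega_i=V_i\prod_{j<i}(1-V_j),$$
where $V_i\sim\mathrm{beta}(1-\sigma,\theta+i\sigma)$ and $Z_i\sim P$ are all independent (Pitman and Yor, 1997). It is a Dirichlet process for $\sigma=0$ and a normalized stable process for $\theta=0$. We write
$$M_{\sigma,\theta}(P)=\int x\,\tilde P(dx)$$
for its mean, and $\mathbb M_{\sigma,\theta}$ for the set of laws obtained as $P$ varies.

The law of the mean was computed by Cifarelli and Regazzini (1990) for $\sigma=0$. For $\sigma>0$ it was computed by James, Lijoi and Prünster (2008), from an identity of Tsilevich (1999). Pitman (2018) surveys the subject. Gaffi, Lijoi and Prünster (2025) consider the inverse problem, which arises when a prior is elicited through its mean. Extending work of Romik (2004) and James, Roynette and Yor (2008), they express $P$ in terms of a sufficiently regular mean density, for the parameter pairs $(0,\theta)$ with $\theta<1$, $(\sigma,0)$ and $(\sigma,1)$. Their formulae presuppose that the target belongs to $\mathbb M_{\sigma,\theta}$, and they show by example that it need not. Any extension of their method is therefore limited by the size of $\mathbb M_{\sigma,\theta}$.

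Much is known when $\sigma=0$. Normal, gamma and beta laws, and associated diffusions, correspond to high temperature limits of classical beta ensembles (Nakano, Trinh and Trinh, 2025). Mergny (2026) proves that $\mathbb M_{0,\theta}$ is closed under convolution. For $\sigma>0$, recovering $P$ involves a fractional derivative of a nonlinear transform of the target, and its sign is harder to control. The closest earlier example is $\mathrm{beta}(\theta+\frac12,\theta+\frac12)\in\mathbb M_{1/2,\theta}$, which contains Lévy's arcsine and uniform laws (Carlton, 2002; James, Lijoi and Prünster, 2008). Dolera and Favaro (2026) give an existence criterion for a different inverse problem, in which the joint law of the mean and variance is prescribed.

We establish two obstructions and show that both are sharp for $0<\sigma\le1/2$.

The first concerns endpoints. When $\sigma>0$, a mean density that behaves like $x^{a-1}$ at an endpoint of its support must have $a\ge\sigma+\theta$. This is elementary. Our main result is that, for $0<\sigma\le1/2$, it is the only obstruction for beta and gamma laws, whatever the value of $\theta$. For every $\sigma>1/2$ and every $\theta$, some beta law passes this test and still cannot be prescribed. To prove existence we run a Wright–Fisher diffusion on the mean and show that the induced nonlinear evolution of the base measure preserves positivity.

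The second obstruction applies to every target $Q$, every $\sigma\in[0,1)$ and every $\theta>0$. Let $\mathbb T$ be Thorin's class of extended generalized gamma convolutions, all of which are infinitely divisible. Then
$$\inf_{Q'\in\mathbb M_{\sigma,\theta}}d_{TV}(Q,Q')\ \ge\ d_{TV}(Q,\mathbb T)-\frac{96}{\theta}.\tag{1}$$
For $\sigma\le1/2$, beta laws show that the order $1/\theta$ cannot be improved.

Section 2 collects the tools. Section 3 treats the classical families, Section 4 proves (1), and Section 5 draws consequences for mixture models.

## 2. Random means, transforms and moments

### 2.1. Pitman–Yor means

The mean converges absolutely almost surely exactly when $\int|x|^\sigma dP<\infty$ if $\sigma>0$, and when $\int\log(1+|x|)\,dP<\infty$ if $\sigma=0$ (Regazzini, Lijoi and Prünster, 2003; Feigin and Tweedie, 1989). All base measures are assumed to satisfy this condition. They may have atoms.

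The class $\mathbb M_{\sigma,\theta}$ is invariant under affine maps. We have $M=V_1Z_1+(1-V_1)M'$ with $V_1,Z_1,M'$ independent. Hence the support of $P$ is contained in that of $M$, and $P$ has a finite moment of any positive order for which $M$ does.

For $\sigma>0$, let $\tilde\mu$ be the stable completely random measure with $\mathbb E\,e^{-\int f d\tilde\mu}=e^{-\int f^\sigma dP}$, and put $T=\tilde\mu(\mathbb R)$. Then, for $F\ge0$,
$$\mathbb E\,F(\tilde P)=\mathbb E[T^{-\theta}F(\tilde\mu/T)]\big/\mathbb E[T^{-\theta}].\tag{2}$$

### 2.2. Transforms

For $P$ on $[0,\infty)$ and $M=M_{\sigma,\theta}(P)$, Tsilevich's identity reads
$$\mathbb E(1+sM)^{-\theta}=\Big\{\int(1+sx)^\sigma P(dx)\Big\}^{-\theta/\sigma},\qquad s\ge0.\tag{3}$$
See Pitman (2018, equation (22)) for the full parameter range. When $\theta=0$, it is read as $\mathbb E\log(1+sM)=\sigma^{-1}\log\int(1+sx)^\sigma dP$. When $\sigma=0$, the right side is $\exp\{-\theta\int\log(1+sx)dP\}$, which gives the Cifarelli–Regazzini identity.

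For $z$ in the upper half-plane $\mathbb C_+$, use principal branches to define
$$A(z)=\int(z-x)^\sigma P(dx),\qquad G=\frac{A'}{\sigma A},\qquad B_\lambda(z)=\mathbb E(z-M)^{-\lambda}.$$
For $\sigma>0$ and boundedly supported $P$, analytic continuation and differentiation give
$$B_\theta=A^{-\theta/\sigma},\qquad B_{\theta+1}=GA^{-\theta/\sigma}.\tag{4}$$
The second identity extends to every $P$ by truncation. The function $B_{\theta+1}$ determines the law of $M$, since it is a Laplace transform of $s^\theta\,\mathbb Ee^{-isM}$, $s>0$.

### 2.3. Moment spaces

Let $P$ have bounded support and moments $m_k$. Expanding the transform at infinity gives
$$\mathbb EM^k=\frac{(1-\sigma)_{k-1}}{(1+\theta)_{k-1}}\,m_k+\text{a polynomial in }m_1,\dots,m_{k-1}.\tag{5}$$
Thus the first $n$ moments of $P$ and of $M$ are related by a polynomial bijection of $\mathbb R^n$ with polynomial inverse. In particular,
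$$\mathbb EM=m_1,\qquad \operatorname{Var}M=\frac{1-\sigma}{1+\theta}\operatorname{Var}P.\tag{6}$$

**Lemma 2.1.** *Let $\sigma>0$. If boundedly supported laws $Q_n\in\mathbb M_{\sigma,\theta}$ have uniformly bounded second moments and converge weakly to $Q$, then $Q\in\mathbb M_{\sigma,\theta}$.*

*Proof.* By (6), the base measures have uniformly bounded second moments. Along a subsequence they converge weakly to some $P$, and their transforms $A$ converge locally uniformly to that of $P$. Pass to the limit in the second identity of (4). □

Let $K_n\subset\mathbb R^n$ be the compact convex set of moment vectors $m(P)$ of probability measures on $[0,1]$. For $R(x)=\sum_{k=0}^nr_kx^k$, write $\langle R,m\rangle=r_0+\sum_{k\ge1}r_km_k$. We need the following case of the invariance theorem of Nagumo (1942).

**Lemma 2.2.** *Let $F(t,m)$ be a $C^1$ vector field on $\mathbb R^n$. Suppose that the derivative of $\langle R,\cdot\rangle$ in the direction $F(t,m(P))$ is nonnegative whenever $R\not\equiv0$ has degree at most $n$, $R\ge0$ on $[0,1]$, and $P$ is carried by the zeros of $R$ in $[0,1]$. Then a solution of $\dot m=F(t,m)$ that starts in $K_n$ stays in $K_n$.*

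*Proof.* Let $m\notin K_n$ have nearest point $m^*\in K_n$. The affine function $y\mapsto(m^*-m)\cdot(y-m^*)$ is nonnegative on $K_n$ and vanishes at $m^*$. It is therefore of the form $\langle R,\cdot\rangle$ with $R$ as in the statement, and so $(m-m^*)\cdot F(t,m^*)\le0$. Along a solution, $\frac d{dt}\operatorname{dist}(m,K_n)^2\le2L\operatorname{dist}(m,K_n)^2$ for a local Lipschitz constant $L$. Gronwall's lemma concludes the proof. □

## 3. Fixing a classical distribution for the mean

Throughout this section $\sigma>0$ and
$$\kappa=\sigma+\theta>0.$$
The beta prime$(a,b)$ and inverse gamma$(b)$ densities on $(0,\infty)$ are proportional to $x^{a-1}(1+x)^{-a-b}$ and $x^{-b-1}e^{-1/x}$, respectively.

**Theorem 3.1.** *Let $0<\sigma\le1/2$ and $\theta>-\sigma$. Each law below belongs to $\mathbb M_{\sigma,\theta}$ if and only if the stated condition holds.*

| Law | Condition |
|---|---|
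| beta$(a,b)$ | $a\ge\sigma+\theta$ and $b\ge\sigma+\theta$ |
| gamma with shape $a$ | $a\ge\sigma+\theta$ |
| normal | always |
| beta prime$(a,b)$ | $a\ge\sigma+\theta$ and $b>\sigma$ |
| inverse gamma$(b)$ | $b>\sigma$ |

*If instead $1/2<\sigma<1$, then $\mathrm{beta}(a,a)\notin\mathbb M_{\sigma,\theta}$ for every $a$ in the nonempty interval $[\kappa,\kappa/(2-2\sigma))$.*

Put $v(x)=x(1-x)$. The Wright–Fisher diffusion with parameters $a,b>0$ has generator
$$\mathcal L_{a,b}=v(x)\,\partial_x^2+\{a(1-x)-bx\}\,\partial_x.$$
Its first $n$ moments solve a closed linear system, and its law converges to $\mathrm{beta}(a,b)$. Existence in Theorem 3.1 will follow from the next result.

**Theorem 3.2.** *Let $0<\sigma<1$, $\theta>-\sigma$ and $a,b>0$. The Wright–Fisher semigroup keeps every law of $\mathbb M_{\sigma,\theta}$ carried by $[0,1]$ inside $\mathbb M_{\sigma,\theta}$ at all times if and only if*
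$$\sigma\le1/2\qquad\text{and}\qquad\min(a,b)\ge\sigma+\theta.$$

**Remark 3.3.** For the Dirichlet process, $\mathrm{beta}(a,b)\in\mathbb M_{0,\theta}$ exactly when $\theta\le a+b$. This follows from (6), the Bernoulli base measure at $\theta=a+b$, and Lemma 4.3 below. The largest admissible concentration thus drops from $a+b$ to $\min(a,b)-\sigma$ as soon as a small positive discount is introduced.

### 3.1. Necessary conditions

**Proposition 3.4.** *Let $0<\sigma<1$, let $P\neq\delta_0$ be carried by $[0,\infty)$, and put $M=M_{\sigma,\theta}(P)$.*

*(i) $\mathbb EM^{-r}<\infty$ for $0<r<\kappa$.*

*(ii) If $P(\{0\})>0$, then $\mathbb EM^{-\kappa}=\infty$.*

*(iii) $\mathbb P(M>x)=o(x^{-\sigma})$ as $x\to\infty$.*

*Proof.* Both $S=\int x\,d\tilde\mu$ and $T$ are positive $\sigma$-stable. Their moments are finite exactly for real orders below $\sigma$. By (2), $\mathbb EM^{-r}$ is a constant multiple of $\mathbb E[S^{-r}T^{r-\theta}]$, and Hölder's inequality gives (i).

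For (ii), use $T\ge\tilde\mu(\{0\})$. The latter variable is $\sigma$-stable and independent of $S$, so $\mathbb E[S^{-\kappa}T^\sigma]=\infty$.

For (iii), dominated convergence gives $\int(1+sx)^\sigma dP=1+o(s^\sigma)$ as $s\downarrow0$. Let $\eta(x)=\{1-(1+x)^{-\theta}\}/\theta$, or $\log(1+x)$ if $\theta=0$. This function is increasing and vanishes at zero. By (3), $\eta(1)\,\mathbb P(M>1/s)\le\mathbb E\eta(sM)=o(s^\sigma)$. □

### 3.2. Evolution of the base measure

Given $P$ on $[0,1]$, let $W_P$ be the law of $UX+(1-U)Y$, where
$$U\sim\mathrm{beta}(1-\sigma,1),\qquad X\sim P,\qquad Y\overset d=M_{\sigma,0}(P)$$
are independent. It is carried by the convex hull of the support of $P$. By (4) with $\theta=0$, we have $G(z)=\mathbb E(z-Y)^{-1}$. Euler's beta integral then gives
$$\int(z-x)^{\sigma-2}W_P(dx)=\mathbb E\big[(z-X)^{\sigma-1}(z-Y)^{-1}\big]=A(z)G(z)^2.\tag{7}$$
Define
$$\mathcal D=v(x)\,\partial_x^2+(1-\sigma)v'(x)\,\partial_x+\sigma(1-\sigma).$$
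Since $v(z)=v(x)+v'(x)(z-x)-(z-x)^2$, this operator satisfies
$$\mathcal D(z-x)^\sigma=-\sigma(1-\sigma)\,v(z)\,(z-x)^{\sigma-2}.\tag{8}$$

Through the bijection (5), the Wright–Fisher moment equations become a system $\dot m=F(m)$ on $\mathbb R^n$, with $F$ polynomial.

**Proposition 3.5.** *For $P$ on $[0,1]$ and $\deg R\le n$, the derivative of $\langle R,\cdot\rangle$ in the direction $F(m(P))$ is*
$$\int\big(\mathcal L_{a-\kappa,b-\kappa}R-\sigma\kappa R\big)\,dP+\frac{\kappa}{1-\sigma}\int\mathcal DR\,dW_P.\tag{9}$$

*Proof.* Start the diffusion at $M=M_{\sigma,\theta}(P)$. Regard $z^{-\sigma}A$ and $z^\lambda B_\lambda$ as formal series in $1/z$, whose coefficients evolve with the moments. Put $\tau(x)=a-(a+b)x$. Differentiating $B_\theta=A^{-\theta/\sigma}$ at time zero, or its logarithmic version if $\theta=0$, gives
$$-\frac{B_\theta\,\dot A}{\sigma A}=\mathbb E\big[(\theta+1)v(M)(z-M)^{-\theta-2}+\tau(M)(z-M)^{-\theta-1}\big].$$
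Expand $v$ and $\tau$ about $z$, and use $B_{\theta+1}=GB_\theta$ and $(\theta+1)B_{\theta+2}=(\theta G^2-G')B_\theta$. The right side becomes
$$B_\theta\big\{v(\theta G^2-G')+(\tau-(\theta+1)v')G+a+b-\theta-1\big\}.$$
Since $A''=\sigma A(G'+\sigma G^2)$, we obtain
$$\dot A=vA''+\{(\theta+1)v'-\tau\}A'+\sigma(\theta+1-a-b)A-\sigma\kappa\,vAG^2.$$

For an affine function $e$,
$$e(z)\,\partial_z(z-x)^\sigma=\{-e(x)\partial_x+\sigma e'\}(z-x)^\sigma.$$
Together with (8), this shows that the first three terms of $\dot A$ equal the first integral in (9) with $R(x)=(z-x)^\sigma$. By (7) and (8), the last term of $\dot A$ equals the second term of (9). Comparing coefficients of $z^{\sigma-k}$ proves the claim for $R(x)=x^k$. □

The first integral in (9) describes a Wright–Fisher motion with both parameters reduced by $\kappa$. This explains the condition $\min(a,b)\ge\kappa$. The threshold $\sigma=1/2$ comes from the second integral.

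### 3.3. Positivity between the atoms

**Proposition 3.6.** *Let $0<\sigma\le1/2$, and let $P=\sum_jp_j\delta_{x_j}$ have finite support in $[0,1]$. Let $J=(l,r)$ be the interval between two consecutive atoms. Then $\int\mathcal D\varphi\,dW_P\ge0$ for every nonnegative $\varphi\in C_c^\infty(J)$.*

*Proof.* Let $\Xi$ be the compactly supported real distribution $\varphi\mapsto\int\mathcal D\varphi\,dW_P$. By (7) and (8),
$$H(z):=\Xi\big((z-\cdot)^\sigma\big)=-\frac{1-\sigma}{\sigma}\,v(z)\,\frac{A'(z)^2}{A(z)},\qquad z\in\mathbb C_+.$$

*Step 1: inversion.* Two integrations by parts give
$$\int_0^\infty\{(1+s)^\sigma-1-\sigma s\}\,s^{-\sigma-2}ds=-\frac1{1+\sigma}.$$
Substitute $\zeta=s(z-x)$, rotate the ray of integration, and apply $\Xi$ in the variable $x$. This yields
$$\Xi\big((z-\cdot)^{-1}\big)=-(1+\sigma)\int_0^{i\infty}\{H(z+\zeta)-H(z)-\zeta H'(z)\}\,\zeta^{-\sigma-2}d\zeta,\tag{10}$$
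a variant of the inversion formulae in Schwarz (2005).

The function $A$ continues analytically across $J$ and has no zero on $J$. Hence $H$ continues as well, and $H=O(|z|^\sigma)$ at infinity. The right side of (10) therefore extends continuously to $J$. By Stieltjes inversion, $\Xi$ has on $J$ the density $t\mapsto\Lambda_t(H)$, where
$$\Lambda_t(E)=\frac{1+\sigma}{\pi}\operatorname{Im}\int_0^{i\infty}\{E(t+\zeta)-E(t)-\zeta E'(t)\}\,\zeta^{-\sigma-2}d\zeta.$$
Fix $t\in J$. We must show that $\Lambda_t(H)\ge0$.

Let $E$ be holomorphic on $\mathbb C_+$ and $O(|z|^\sigma)$ at infinity. Call $E$ *one-sided* in either of the following cases:

- $E$ continues analytically across $[t,\infty)$ and is real there;
- $E$ continues analytically across $(-\infty,t]$ and $e^{-i\pi\sigma}E$ is real there.

Rotating the ray to the positive or negative real axis, respectively, makes the integral real. Thus $\Lambda_t(E)=0$ for one-sided $E$.

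*Step 2: splitting $H$.* On $\Omega=(\mathbb C\setminus\mathbb R)\cup J$ define
$$A_-(z)=\sum_{x_j\le l}p_j(z-x_j)^\sigma,\qquad A_+(z)=\sum_{x_j\ge r}p_j(x_j-z)^\sigma.$$
On $\mathbb C_+$ we have $A=A_1+A_2$, where $A_1=A_-$ and $A_2=e^{i\pi\sigma}A_+$.

Let $Y_-\in[0,l]$ and $Y_+\in[r,1]$ be $(\sigma,0)$ means of the normalized restrictions of $P$ to the two sides of $J$. By the case $\theta=0$ of (3), $A_-/A_+=e^{\sigma u}$, where
$$u(z)=u_0+\mathbb E\{\log(z-Y_-)-\log(Y_+-z)\}$$
for a real constant $u_0$. The function $u$ is real on $J$. On $\mathbb C_+$,
$$\operatorname{Im}u=\mathbb E\{\pi+\arg(z-Y_-)-\arg(z-Y_+)\}\in(0,\pi).\tag{11}$$

Set
$$\rho(w)=\frac1{1+2\cos(\pi\sigma)e^{-\sigma w}+e^{-2\sigma w}}.$$
The denominator is the one in the occupation time density of Lamperti (1958). Direct computation gives
$$\frac{A_1'^2}{A_1}+\frac{A_2'^2}{A_2}-\frac{A'^2}{A}=\sigma^2u'^2\,\frac{A_1A_2}{A},\qquad \frac{A_1A_2}{A}=A_2\,\rho(u)+A_1\,\rho(-u).$$
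For the second identity, multiply numerator and denominator by $A_-+e^{-i\pi\sigma}A_+$.

The functions $vA_1'^2/A_1$ and $vA_2'^2/A_2$ are one-sided. Consequently
$$\Lambda_t(H)=\sigma(1-\sigma)\,\Lambda_t\big(A_2\Phi_++A_1\Phi_-\big),\qquad\Phi_\pm=v\,u'^2\rho(\pm u).\tag{12}$$

*Step 3: a positive representation of $\Phi_\pm$.* Write $k_x(z)=1/(z-x)$ for $x\le l$ and $k_x(z)=1/(x-z)$ for $x\ge r$. We claim that each $\Phi_\pm$ has the form
$$c+\sum_{j=1}^3\int_{\mathbb R\setminus J}k_x(z)^j\,\nu_j(dx),\tag{13}$$
with $c\ge0$, positive measures $\nu_j$, and integrals that converge at $z=t$.

We treat separately the two factors of $\Phi_\pm=(vu')\cdot(u'\rho(\pm u))$. Polynomial division gives
$$vu'=\mathbb E\big[Y_+-Y_-+v(Y_-)k_{Y_-}+v(Y_+)k_{Y_+}\big],\tag{14}$$
and all coefficients here are nonnegative.

Next let $w=\xi+i\eta$ with $0<\eta<\pi$. The denominator of $\rho(w)$ has imaginary part
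$$-2\cos(\pi\sigma)e^{-\sigma\xi}\sin(\sigma\eta)-e^{-2\sigma\xi}\sin(2\sigma\eta).$$
This is negative because $\sigma\le1/2$. Hence $\rho$ is holomorphic in the strip $|\operatorname{Im}w|<\pi$, is real on the real axis, and has positive imaginary part in the upper half of the strip. Since $\rho$ decays exponentially as $\xi\to-\infty$, its primitive $\Psi(w)=\int_{-\infty}^0\rho(w+s)\,ds$ has the same three properties.

By (11), both $\Psi(u)$ and $-\Psi(-u)$ map $\mathbb C_+$ into itself. They are holomorphic on $\Omega$ and real on $J$. Differentiating their Nevanlinna representations gives
$$u'\rho(\pm u)=c_\pm+\int_{\mathbb R\setminus J}k_x^2\,\mu_\pm(dx),\qquad c_\pm\ge0,\quad\mu_\pm\ge0.\tag{15}$$

Now multiply (14) by (15). If $x$ and $y$ lie on the same side of $J$, use
$$k_xk_y^2=2\int_0^1s\,k_{(1-s)x+sy}^3\,ds.$$
If they lie on opposite sides, use $k_xk_y=(k_x+k_y)/|x-y|$ twice. All terms are positive at $t$, so (13) follows.

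*Step 4: the elementary terms.* In a sufficiently thin vertical strip about $t$, we have $|k_x(z)|\le2k_x(t)$ for all $x\notin J$. This bound and Cauchy's estimates justify applying $\Lambda_t$ under the integrals in (12) and (13). It remains to prove that
$$\Lambda_t\big((z-y)^\sigma k_x^j\big)\ge0\qquad\text{for }x,y\in\mathbb R\setminus J,\quad j=0,1,2,3.$$
If $j=0$, or if $x$ and $y$ lie on the same side of $J$, the function is one-sided.

Suppose that $x\le l$, $y\ge r$ and $j=1$. Rotate the ray to the negative real axis, passing above the pole at $\zeta=x-t$. The straight parts of the contour contribute a real number, and the small semicircle contributes $i\pi$ times the residue. Therefore
$$\Lambda_t\big((z-y)^\sigma k_x\big)=(1+\sigma)\,\frac{|y-x|^\sigma}{|t-x|^{\sigma+2}}.\tag{16}$$
For $y\le l$ and $x\ge r$, rotation to the positive axis gives the same formula.

Put $d=|t-x|$ and $h=|t-y|$. Then $k_x^2=-\partial_dk_x$ and $2k_x^3=\partial_d^2k_x$. The right side of (16) is $(1+\sigma)(d+h)^\sigma d^{-\sigma-2}$. As a function of $d$ it is positive, decreasing and log-convex, hence convex. Differentiating (16) once and twice settles $j=2$ and $j=3$. □

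### 3.4. Proofs of the theorems

*Proof of Theorem 3.2.* Assume that $\sigma\le1/2$ and $a,b\ge\kappa$. We verify the hypothesis of Lemma 2.2. Let $R$ and $P$ be as in that lemma, so that $P$ has finitely many atoms $x_j$.

At an interior zero of $R$ we have $R'=0$ and $R''\ge0$. At a zero located at $0$ or $1$, we have $v=0$ and $v'R'\ge0$. Hence both $\mathcal L_{a-\kappa,b-\kappa}R$ and $\mathcal DR$ are nonnegative at every $x_j$. In particular, the first integral in (9) is nonnegative.

Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Put $\chi_\varepsilon(x)=\prod_j\chi((x-x_j)/\varepsilon)$. Near each $x_j$, including an endpoint,
$$vR=O(|x-x_j|^2),\qquad |R|+|vR'|=O(|x-x_j|).$$
Thus $\mathcal D(R\chi_\varepsilon)$ is bounded on $[0,1]$ uniformly in $\varepsilon$. It vanishes at the atoms and tends to $\mathcal DR$ elsewhere. By dominated convergence,
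$$\int\mathcal DR\,dW_P=\lim_{\varepsilon\downarrow0}\int\mathcal D(R\chi_\varepsilon)\,dW_P+\sum_j\mathcal DR(x_j)\,W_P(\{x_j\}).\tag{17}$$
Since $W_P$ is carried by the convex hull of the atoms, Proposition 3.6 applied to each gap shows that the limit is nonnegative. So (9) is nonnegative.

By Lemma 2.2, every $K_n$ is invariant. At each time, the sequence $(m_k)$ is therefore the moment sequence of a probability measure on $[0,1]$. By (5), the mean distribution of this measure has the same moments as the diffusion, so the two laws coincide. This proves sufficiency.

Conversely, suppose that the semigroup preserves the class. Letting time tend to infinity and using Lemma 2.1 gives $\mathrm{beta}(a,b)\in\mathbb M_{\sigma,\theta}$. Proposition 3.4(i), applied to $M$ and $1-M$, forces $a,b\ge\kappa$.

It remains to exclude $\sigma>1/2$. Take $P=(\delta_0+\delta_1)/2$. By (6), $W_P$ has mean $1/2$ and variance $(1-\sigma)(4-\sigma)/\{4(2-\sigma)(3-\sigma)\}$. Since $\mathcal Dv=1-\sigma-(2-\sigma)(3-\sigma)v$, we get
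$$\int\mathcal Dv\,dW_P=\tfrac12-\sigma<0.$$
The measure $W_P$ has no mass at $0$ or $1$, and (17) holds for every $\sigma$. Hence $\int\mathcal D(v\chi_\varepsilon)\,dW_P<0$ for some $\varepsilon$.

Approximate the smooth function $\chi_\varepsilon/v$ in $C^2[0,1]$ by a nonnegative Bernstein polynomial $\psi$, and put $R=v^2\psi$. For a close enough approximation, the second integral in (9) is negative, while the first vanishes. So $\langle R,m\rangle$ starts at zero and immediately becomes negative. At such times no base measure exists, since it would be carried by $[0,1]$ and have moments $m$. □

**Corollary 3.7.** *Let $0<\sigma\le1/2$. If $Q\in\mathbb M_{\sigma,\theta}$ has bounded support, then its convolution with any normal law belongs to $\mathbb M_{\sigma,\theta}$.*

*Proof.* Transfer the diffusion with $a=b=\kappa$ to $[-L,L]$ and slow down time by the factor $L^2$. Its generator becomes $(1-x^2/L^2)\partial_x^2-2\kappa L^{-2}x\,\partial_x$. Start it from $Q$. As $L\to\infty$, its moments at time $t$ converge to those of $Q*N(0,2t)$, which determine that law. Apply Theorem 3.2 and Lemma 2.1. □

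*Proof of Theorem 3.1.* All the conditions in the table are necessary by Proposition 3.4(i) and (iii).

For sufficiency in the beta case, start the diffusion at a point mass and use Theorem 3.2 and Lemma 2.1. The gamma law with shape $a\ge\kappa$ is the limit of $n$ times a $\mathrm{beta}(a,n)$ variable, so Lemma 2.1 applies again. The normal case is Corollary 3.7 with $Q$ a point mass.

For the last two families, let $b>\sigma$, so that $b+\theta>\kappa$. By what has just been proved, we can choose $P$ as follows:

- in the beta prime case, $M\sim\mathrm{beta}(a,b+\theta)$, and we put $(\ell_1(x),\ell_2(x))=(x,1-x)$;
- in the inverse gamma case, $M\sim\mathrm{gamma}(b+\theta)$, and we put $(\ell_1(x),\ell_2(x))=(1,x)$.

In both cases $\mathbb E\ell_2(M)^{-\kappa}<\infty$, so $P(\ell_2=0)=0$ by Proposition 3.4(ii). Let $P^*$ be the image under $\ell_1/\ell_2$ of the probability measure proportional to $\ell_2^\sigma\,dP$. It has a finite moment of order $\sigma$.

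Apply (3), after an affine change of variable, to $\ell_2+s\ell_1$ with $s>0$. Dividing by the limit as $s\downarrow0$ gives
$$\frac{\mathbb E\big[\ell_2(M)^{-\theta}\{1+s\,\ell_1(M)/\ell_2(M)\}^{-\theta}\big]}{\mathbb E\,\ell_2(M)^{-\theta}}=\Big\{\int(1+sy)^\sigma P^*(dy)\Big\}^{-\theta/\sigma}.$$
For $\theta=0$, subtract the logarithmic identities instead. Thus $M_{\sigma,\theta}(P^*)$ has the law of $\ell_1(M)/\ell_2(M)$ under the weight $\ell_2(M)^{-\theta}$. This weight replaces the shape $b+\theta$ by $b$, which yields the two required laws.

Finally, a base measure on $[0,1]$ has variance at most $1/4$. By (6), $\mathrm{beta}(a,a)\in\mathbb M_{\sigma,\theta}$ requires $1/(2a+1)\le(1-\sigma)/(1+\theta)$, that is, $a\ge\kappa/(2-2\sigma)$. □

**Example (Uniform case).** For $0<\sigma\le1/2$, the uniform law can be prescribed exactly when $\theta\le1-\sigma$. This confirms existence in the normalized stable example of Gaffi, Lijoi and Prünster (2025) for $\sigma\le1/2$, while the variance bound excludes it for $\sigma>2/3$. By Proposition 3.4(i), the uniform law is not a $(\sigma,1)$ mean for any $\sigma\in(0,1)$. The base measure sought in their Proposition 3.14 (preprint numbering) therefore does not exist.

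**Remark 3.8.** Some restriction on $\sigma$ is needed for the normal law too. If $M$ is centered normal and nondegenerate, the relations (5) of orders two and four give
$$\frac{m_4}{m_2^2}=\frac{3(1-\sigma)}{(2-\sigma)(3-\sigma)}\Big(4-\sigma+\frac2{1+\theta}\Big).$$
For $\sigma>(5-\sqrt{13})/2\approx0.697$ and large $\theta$, this ratio is less than one, which is impossible. We do not determine the exact parameter ranges when $\sigma>1/2$.

## 4. Mean distributions at large concentration

Thorin's class $\mathbb T$ is the weak closure of the laws of finite sums $c+\sum_jx_j\gamma_j$, where $c,x_j\in\mathbb R$ and the $\gamma_j$ are independent gamma variables (Bondesson, 1992). It is contained in the set $\mathbb I$ of infinitely divisible laws. We use $d_{TV}(Q,Q')=\sup_E|Q(E)-Q'(E)|$.

A Dirichlet mean with concentration $\theta$, multiplied by an independent gamma variable of shape $\theta$, has its law in $\mathbb T$. This classical link is developed by James, Roynette and Yor (2008). We show that, after a suitable centering and scaling, the multiplication changes the law by $O(1/\theta)$, uniformly in the base measure.

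**Theorem 4.1.** *(i) For $0\le\sigma<1$, $\theta>0$ and every $Q\in\mathbb M_{\sigma,\theta}$,*
$$d_{TV}(Q,\mathbb T)\le96/\theta.$$

*(ii) For $0\le\sigma\le1/2$ and all sufficiently large $\theta$, the law $Q=\mathrm{beta}(\sigma+\theta,\sigma+\theta)$ belongs to $\mathbb M_{\sigma,\theta}$ and satisfies*
$$d_{TV}(Q,\mathbb T)\ge d_{TV}(Q,\mathbb I)\ge1/(50\,\theta).$$

**Remark 4.2.** Part (i) and the triangle inequality give (1). In particular, a target $Q\notin\mathbb T$ cannot be prescribed once $\theta>96/d_{TV}(Q,\mathbb T)$, whatever the discount. The theorem is an analogue for random means of Kolmogorov's problem of approximating $n$-fold convolutions by infinitely divisible laws. There the optimal uniform rate, in Kolmogorov distance, is $n^{-2/3}$ (Arak, 1981).

The next lemma is not new in substance. It is a real-line form of the inclusion theorem for prestarlike functions (Suffridge, 1976). It also corresponds to the projections of Benaych-Georges, Cuenca and Gorin (2022), and it can be deduced from Mergny (2026). We include a short proof.

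**Lemma 4.3.** *If $Q\in\mathbb M_{0,\theta}$ has bounded support and $0<\lambda<\theta$, then $Q\in\mathbb M_{0,\lambda}$.*

*Proof.* Assume that $Q$ is carried by $[0,1]$. Keep its moments fixed and let the concentration $\lambda$ decrease from $\theta$. Through (5), the vector $m$ then solves a smooth nonautonomous equation.

We evaluate the vector field at the moments of $P=\sum_{j=1}^kp_j\delta_{x_j}$. Let $M=\sum_jw_jx_j$, where $w$ is Dirichlet with parameters $(\lambda p_j)$. For $z>1$, put $L(z)=\int\log(z-x)\,dP=-\lambda^{-1}\log B_\lambda(z)$. With the law of $M$ held fixed,
$$-\lambda\,\partial_\lambda L=L-\mathbb E\big[(z-M)^{-\lambda}\log(z-M)\big]/B_\lambda.$$

The map $w_j\mapsto w_j'=w_j(z-x_j)/(z-M)$ of the simplex has Jacobian $\prod_j(z-x_j)/(z-M)^k$. Hence, under the weight $(z-M)^{-\lambda}/B_\lambda$, the vector $w'$ has the original Dirichlet law. Also $1/(z-M)=\sum_jw_j'/(z-x_j)$. It follows that
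$$-\lambda\,\partial_\lambda L=L+\mathbb E\log\sum_j\frac{w_j}{z-x_j}.$$
The last sum equals $\prod_{j<k}(z-\zeta_j)/\prod_j(z-x_j)$, with random zeros $\zeta_j$ lying between the atoms. Comparing coefficients gives
$$-\lambda\,\partial_\lambda\langle R,m\rangle=\int R\,dP+\mathbb E\sum_{j<k}R(\zeta_j)-\sum_jR(x_j).$$
This is nonnegative when $R\ge0$ on $[0,1]$ vanishes at the atoms. Apply Lemma 2.2 for every $n$. □

*Proof of Theorem 4.1.* (i) We may assume that $\theta>96$. Suppose first that $M=M_{0,\theta}(P)$ with $P$ finitely supported.

By Lemma 4.3, for $k\in\{1,2,3,8\}$ there are boundedly supported probability measures $P_k$ such that
$$B_k=g_k^k,\qquad g_k(z)=\exp\Big\{-\int\log(z-x)\,P_k(dx)\Big\}.$$
Each $g_k$ is the Cauchy transform of the law of $M_{0,1}(P_k)$. Thus
$$\int_{\mathbb R}|\operatorname{Im}g_k(x+iy)|\,dx=\pi,\qquad y>0.\tag{18}$$

Let $c$ be a median of $P_8$, and translate so that $c=0$. For $z=x+iy$, at least half the mass of $P_8$ is at distance at least $|z|$ from $z$, and all of it is at distance at least $y$. Hence $|B_8(z)|\le y^{-4}|z|^{-4}$.

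For $k=2,3$, Euler's integral gives
$$B_k(z)=\frac{7!}{(k-1)!\,(7-k)!}\int_0^{i\infty}B_8(z+\zeta)\,\zeta^{7-k}d\zeta.$$
Therefore
$$|B_2(z)|\le42\int_0^\infty\frac{s\,ds}{(x^2+s^2)^2}=\frac{21}{x^2},\qquad |B_3(z)|\le105\int_0^\infty\frac{ds}{(x^2+s^2)^2}=\frac{105\pi}{4|x|^3}.$$
In particular, $|x\,g_k(x+iy)|\le5$ for $k=2,3$.

Let $h\in C_c^\infty(\mathbb R)$ satisfy $|h|\le1$. Stieltjes inversion and two integrations by parts give
$$\mathbb E[M^2h''(M)]=-\lim_{y\downarrow0}\frac1\pi\int h(x)\operatorname{Im}\{2B_1-4xB_2+2x^2B_3\}\,dx,$$
where the transforms are evaluated at $x+iy$. Using $|\operatorname{Im}g^k|\le k|g|^{k-1}|\operatorname{Im}g|$ and (18), we obtain
$$\big|\mathbb E[M^2h''(M)]\big|\le2+4\cdot2\cdot5+2\cdot3\cdot25=192.$$

Apply this bound to $h(s\,\cdot)$. The function $f(s)=\mathbb Eh(sM)$ then satisfies $|f''(s)|\le192/s^2$, so
$$|f(s)-f(1)-f'(1)(s-1)|\le192\,(s-1-\log s),\qquad s>0.$$
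Let $\Gamma$ be an independent gamma variable with shape and rate $\theta$. Then $\mathbb E\Gamma=1$, and the standard digamma bound gives $-\mathbb E\log\Gamma\le1/\theta$. Hence $|\mathbb Eh(\Gamma M)-\mathbb Eh(M)|\le192/\theta$. Undoing the translation,
$$d_{TV}\big(M,\ c+\Gamma(M-c)\big)\le96/\theta.\tag{19}$$
The variable $\Gamma(M-c)$ is a linear combination of independent gamma variables, so the second law in (19) belongs to $\mathbb T$.

Now take any $Q\in\mathbb M_{\sigma,\theta}$. For $\sigma>0$ and boundedly supported $P$, identity (3) shows that $M_{\sigma,\theta}(P)$ has the law of a $(0,\theta)$ mean whose base measure is the law of $M_{\sigma,0}(P)$ (James, Lijoi and Prünster, 2008, Theorem 2.1). By truncating and then discretizing, $Q$ is the limit in law of means $M_n$ of the kind just treated. Let $c_n$ be their centers.

If $|c_n|\to\infty$ along a subsequence, then $|c_n(1-\Gamma)+\Gamma M_n|\to\infty$ in probability. The left side of (19) would then tend to $1$, contradicting $\theta>96$. So $c_n$ has a convergent subsequence. Along it the approximating laws converge weakly to a member of $\mathbb T$, and lower semicontinuity of total variation proves (i).

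(ii) Membership follows from Theorem 3.1, or from Remark 3.3 if $\sigma=0$. Standardize $Q$ and put $\lambda=\sigma+\theta+1/2$. Its characteristic function satisfies, for fixed $t$,
$$\phi(t)=\sum_{k\ge0}\frac{(-t^2/2)^k}{k!}\prod_{j=0}^{k-1}\Big(1+\frac j\lambda\Big)^{-1}=e^{-t^2/2}\Big(1-\frac{t^4}{8\lambda}\Big)+O(\lambda^{-2}).$$

Every infinitely divisible characteristic function $\phi_0$ satisfies $|\phi_0(2)|\ge|\phi_0(1)|^4$. This follows from the Lévy–Khintchine formula and $1-\cos2x\le4(1-\cos x)$. If the two laws are at distance $\varepsilon$, then $|\phi-\phi_0|\le2\varepsilon$, and so
$$10\,\varepsilon\ \ge\ |\phi(1)|^4-|\phi(2)|=\frac{3e^{-2}}{2\lambda}+O(\lambda^{-2}).$$
Since $3e^{-2}/20>1/50$, the claim follows. □

## 5. Consequences for mixture models

Consider a mixture density $\tilde f(y)=\int k(y;x)\,\tilde P(dx)$. An absolutely convergent linear functional $\int g\tilde f$ equals $\int h\,d\tilde P$, where $h(x)=\int g(y)k(y;x)\,dy$. Its law is thus the mean distribution for the base measure $P\circ h^{-1}$. This is the reduction used by Gaffi, Lijoi and Prünster (2025, Section 4), and it shows that no choice of kernel removes either obstruction.

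**Example.** Let $0<\sigma\le1/2$ and $k(y;x)=xe^{-xy}$ for $x,y>0$. The survival probability at a time $t>0$ corresponds to $h(x)=e^{-tx}$, a bijection from $(0,\infty)$ onto $(0,1)$.

If $\min(a,b)<\sigma+\theta$, no base measure gives this survival probability a $\mathrm{beta}(a,b)$ prior. If $\min(a,b)>\sigma+\theta$, the base measure provided by Theorem 3.1 has no mass at $0$ or $1$, by Proposition 3.4(ii). Its image under $h^{-1}$ then gives exactly this prior.

**Example.** In a Gaussian location mixture, the population mean corresponds to $h(x)=x$. For $0<\sigma\le1/2$, any elicited normal prior on it can be matched at every $\theta>-\sigma$. An elicited prior outside Thorin's class can be matched only on a bounded set of concentrations, whatever the discount.
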